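\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Optimal Sample Complexity of Black-Box Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A majority vote over three runs removes the factor $\log(1/\eps)$ from the sample complexity of a consistent learner with outputs in a VC class. We show that no way of combining runs does the same for an arbitrary learner. More precisely, we determine up to universal constants how many examples are needed to boost a learner that is available as a black box during training. If the learner uses $m$ examples and has advantage $\gamma\le 1/4$, the answer is
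\[
\Theta\left(\frac{m\log(1/\eps)}{\gamma^2\eps}+\frac{\log(1/\delta)}{\eps}\right).
\]
The lower bound allows arbitrary reuse of the data and arbitrary aggregation. Its first term exceeds what suffices when the concept class is known by a factor of order $\log(1/\eps)/\gamma$.
\end{abstract}

\section{Introduction}

How much data does it take to make a learning algorithm more accurate? Schapire \cite{Sch90} showed that any learner that beats random guessing on every distribution can be boosted to error $\eps$, with no knowledge of how it works or what it outputs. If the learner uses $m$ examples and has error $1/2-\gamma$, then later boosting algorithms \cite{Fre95,FS97,BHK09} call it about $\log(1/\eps)/\gamma^2$ times, and filtering fresh data costs about $m/\eps$ examples per call. The number of calls is optimal \cite{Fre95}. This says nothing about the number of examples, since many calls can share one sample.

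When the outputs of the learner lie in a VC class, voting is known to remove the logarithm. For consistent learners this was proved by Hanneke \cite{Han16}, following Simon \cite{Sim15}, and it also holds for bagging \cite{Lar23,HS26}. Rawal and Zhivotovskiy \cite{RZ26} recently showed that three independent runs are enough, as conjectured in \cite{AHLZ24}. For weak learners with outputs in a class of VC dimension $d$, the optimal bound is of order $d/(\gamma^2\eps)$ at constant confidence \cite{LR22,HLM24}, although AdaBoost itself loses a logarithmic factor \cite{HLR23}. These results do not give a bound in terms of $m$, because the VC dimension of the outputs of a learner can be arbitrarily larger than its sample size.

There is good reason to expect such a bound. The targets that one weak learner can learn form a class of VC dimension $O(m/\gamma)$, so majority-of-three over that class needs only $O(m/(\gamma\eps))$ examples. This is also the order of the best lower bound we know of, which follows from \cite{EHKV89}. The gap between $1/\gamma$ and $1/\gamma^2$ was highlighted by Blanc, Hayderi, Koch, and Tan \cite{BHKT24}, who proved a lower bound of $\widetilde\Omega(m/\gamma^2)$ for learners that work only on smooth distributions. In this note we close both gaps for learners that work on all distributions. A black-box booster can save neither the logarithm nor the second factor of $1/\gamma$.

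\section{Main result}

Let $\X$ be a domain and let $f:\X\to\{-1,1\}$ be the target. For a distribution $Q$ on $\X$, put $\err_Q(h)=Q(h\ne f)$. A randomized map $W$ from $(\X\times\{-1,1\})^m$ to $\{-1,1\}^{\X}$ is an \emph{$(m,\alpha)$-learner} for $f$ if
\[
\E\,\err_Q\bigl(W(S,f(S))\bigr)\le\alpha
\qquad\text{for every } Q, \text{ where } S\sim Q^m .
\]
A \emph{booster} receives $n$ independent examples from an unknown distribution $P$, labeled by $f$. It makes at most $q$ adaptive calls to $W$ and then returns a function $\widehat f:\X\to\{-1,1\}$. The calls may use any points of $\X$ with any labels, and each call reveals the whole truth table of the output. The booster may be randomized and has unlimited computational power. The function $\widehat f$ is arbitrary, but it is fixed once training ends and makes no further calls to $W$.

Let $N(m,\alpha,\eps,\delta)$ be the least $n$ for which some booster, with some finite $q$, guarantees $\Prb(\err_P(\widehat f)\le\eps)\ge1-\delta$ for every finite $\X$, every $f$ and $P$, and every $(m,\alpha)$-learner for $f$. We write $c,C$ for positive universal constants and $\asymp$ for equality up to such constants. For $\alpha\in(0,1/2)$, define
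\[
D=D(m,\alpha)=\frac{m\alpha}{\log\frac1{4\alpha(1-\alpha)}} .
\]
Put $\gamma=1/2-\alpha$ and $\gamma_0=2^{-9}$. Since $4\alpha(1-\alpha)=1-4\gamma^2$, we have
\begin{equation}
\label{eq:D}
D\asymp\frac m{\gamma^2}\quad\text{if }\alpha\ge\frac1{16},
\qquad\qquad
D\asymp\frac{m\alpha}{\log(2/\alpha)}\quad\text{if }\gamma\ge\gamma_0 .
\end{equation}

\begin{theorem}\label{thm:main}
Assume that $D(m,\alpha)$ is at least a sufficiently large universal constant. For every $0<\eps\le\min\{\alpha,1/50\}$ and every $0<\delta\le1/4$,
\[
N(m,\alpha,\eps,\delta)\asymp\frac{D\log(1/\eps)+\log(1/\delta)}{\eps}.
\]
\end{theorem}

For $\gamma\le1/4$ this is the formula in the abstract. In general, the right-hand side is the classical bound for consistent learners \cite{BEHW89}, with $D$ in place of the VC dimension. Thus a black-box learner can be moved along the curve $n\propto\log(1/\eps)/\eps$, and in the worst case along no better curve.

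The main step is the following lower bound.

\begin{proposition}[A weak learner that is hard to boost]
\label{prop:lower}
Let $m,n,q\ge1$, $0<\gamma\le\gamma_0$ and $0<\eps\le1/50$. Let $\X$ be finite, and suppose that
\[
n\le10^{-6}\,\frac{m\log(1/\eps)}{\gamma^2\eps},
\qquad
|\X|\ge10qm\left(m+200n+\frac{400}\eps\right)^2 .
\]
For every booster with $n$ examples and $q$ calls, there are $f$, $P$, and an $(m,1/2-\gamma)$-learner $W$ for $f$ such that $\Prb(\err_P(\widehat f)>\eps)\ge1/2$. Moreover, for every $Q$, the error of $W$ exceeds $1/2-\gamma$ with probability at most $12/(m\gamma^2)$.
\end{proposition}

The bound therefore persists when the number of calls is exponential in the bit length of an example. The matching upper bound needs only a few calls and a majority vote.

\begin{proposition}[Boosting by resampling]
\label{prop:upper}
For all $m\ge1$, $0<\eps\le\alpha<1/2$ and $0<\delta\le1/2$,
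\[
N(m,\alpha,\eps,\delta)\le C\,\frac{D\log(1/\eps)+\log(1/\delta)}{\eps}.
\]
For $\alpha\ge1/16$, the same booster succeeds under the weaker assumption that the output $h$ of $W$ satisfies $\E|1-2\err_Q(h)|\ge2\gamma$ for every $Q$.
\end{proposition}

Weak learners are often required to have error at most $1/2-\gamma$ with probability at least $1/2$. Under that definition, the last sentences of the two propositions give the same sample complexity whenever $\gamma\le\gamma_0$ and $m\ge24/\gamma^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Propositions~\ref{prop:lower} and~\ref{prop:upper}]
Only the lower bound remains. We first show that $N\ge cD\log(1/\eps)/\eps$. For $\gamma\le\gamma_0$ this is Proposition~\ref{prop:lower} together with \eqref{eq:D}.

Let $\gamma>\gamma_0$. Apply Proposition~\ref{prop:upper} with accuracy and failure probability both equal to $\alpha/2$. It turns any $(k,1/2-\gamma_0)$-learner into a learner with expected error at most $\alpha$ that uses at most $C_1k\log(2/\alpha)/\alpha$ examples, where $C_1\ge1$ is universal. Take
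\[
k=\left\lfloor\frac{m\alpha}{C_1\log(2/\alpha)}\right\rfloor .
\]
By \eqref{eq:D} and the assumption on $D$, we have $k\ge1$ and $k\ge cD$. A call to the new learner is simulated by a bounded number of calls to the old one. Hence
\[
N(m,\alpha,\eps,\delta)\ge N(k,1/2-\gamma_0,\eps,\delta)\ge cD\,\frac{\log(1/\eps)}\eps .
\]

The confidence term comes from the usual two point example. Let $\X=\{a,b\}$, $P(b)=2\eps$ and $f(a)=-1$, and let $f(b)$ be a random sign. Let $W$ copy the labels it is given and predict $-1$ elsewhere. This learner does not depend on $f$. Its expected error is at most $\max_{t\in[0,1]}t(1-t)^m\le1/(em)$, which is at most $\alpha$ in both cases above. Every booster fails with probability at least $(1-2\eps)^n/2\ge e^{-3\eps n}/2$. As $\delta\le1/4$, this gives $N\ge\log(1/\delta)/(6\eps)$.
\end{proof}

The same simulation shows that the theorem of \cite{RZ26} does not follow from consistency and the PAC guarantee of the base learner.

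\begin{corollary}
\label{cor:consistent}
Let $d\ge1$. Call a family of learners $(\mathcal A_{\eps',\delta'})_{\eps',\delta'\le1/4}$ admissible for $f$ if each $\mathcal A_{\eps',\delta'}$ fits its training sample, uses at most $C(d\log(1/\eps')+\log(1/\delta'))/\eps'$ examples, and on every distribution has error at most $\eps'$ with probability at least $1-\delta'$. Suppose that a procedure makes a bounded number of calls to a fixed finite set of these learners, and that for every admissible family it reaches error $\eps\le1/50$ with probability greater than $1/2$. Then it uses at least $cd\log(1/\eps)/\eps$ examples.
\end{corollary}

\begin{proof}
Given a $(d,1/2-\gamma_0)$-learner, boost it by Proposition~\ref{prop:upper} and correct the output on the training points. The resulting family is admissible. The procedure thus yields a booster to which Proposition~\ref{prop:lower} applies.
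\end{proof}

The argument of \cite{RZ26} applies the VC bound to $P$ conditioned on a set that the learner does not know. A consistent learner with outputs in a VC class is accurate on such a set whatever the examples outside the set are. A black box need not have this property.

The requirement that $\widehat f$ does not call $W$ is met by the standard boosting algorithms, and it cannot simply be dropped. Appendix~\ref{app:test} shows that $O((m/\gamma+\log(1/\delta))/\eps)$ examples suffice if $W$ may be rerun on tuples that contain the test point, with a number of calls exponential in $m$. We do not know whether polynomially many such calls are enough.

\section{Proof of Proposition \ref{prop:lower}}

We describe the idea for $m=1$. Let $g_u(x)$ be the mean prediction at $x$ of the learner trained on the example $u$. The advantage of the learner is a quadratic form in $Q$, so it depends only on the symmetric part of the matrix $f(x)g_u(x)$. We may therefore add any antisymmetric noise, and no choice of $Q$ will hurt the learner. The booster, in contrast, sees $g_u(x)$ for a training point $u$ and a test point $x$, but it never sees $g_x(u)$ and cannot cancel the noise. We put all the signal in the rows of the positive examples and make those rare. Each of them carries $O(\gamma^2)$ nats about $f(x)$, while about $\log(1/\eps)$ nats are needed to overturn the prior guess $f(x)=-1$.

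Weak learners that output noisy copies of the target go back to Freund's lower bound on the number of calls \cite{Fre95}. There the noise is fresh in every call, so that enough calls remove it without any data. The antisymmetric noise used here is modeled on random tournaments, which have no small dominating sets \cite{Erd63} although every tournament has a small fractional one.

Set $\theta=4\gamma$ and $s=8\theta=32\gamma\le1/16$. Partition $\X$ into $m$ \emph{cells}. For $u,x$ in the same cell, let $A(u,x)=-A(x,u)\in[-1,1]$. Given $f$, define
\begin{equation}
\label{eq:rows}
Z_u(x)=
\begin{cases}
A(u,x), & f(u)=-1,\\
A(x,u)-s, & f(u)=1,\ f(x)=-1,\\
(1-s)A(x,u), & f(u)=f(x)=1,
\end{cases}
\qquad
g_u(x)=\theta f(u)+\frac{Z_u(x)}2 .
\end{equation}
We call $Z_u$ the \emph{row} of $u$. Note that $|g_u(x)|\le1$. For all $u,x$ in the same cell, including $u=x$,
\begin{equation}
\label{eq:pair}
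f(x)g_u(x)+f(u)g_x(u)=2\theta .
\end{equation}
Indeed, if the two labels agree, then $Z_u(x)+Z_x(u)=0$. If they differ, the left-hand side equals $-2\theta+s/2$.

The learner $W$ is defined as follows. On input points $u_1,\ldots,u_m$, whatever their labels, let $\bar g(x)$ be the average of $g_{u_i}(x)$ over those $i$ for which $u_i$ lies in the cell of $x$. Put $\bar g(x)=0$ if there is no such $i$. The output $h$ equals $f$ on the input points. At all other points, the values $h(x)$ are independent random signs with means $\bar g(x)$. In particular, a call to $W$ can be simulated from the true labels and the rows of its input points.

\begin{lemma}[Weak learning on every distribution]
\label{lem:weak}
Fix any $f$, $A$ and $Q$. The output $h$ of $W$ on $m$ independent examples from $Q$ satisfies
\[
\E\,\err_Q(h)\le\frac12-\gamma,
\qquad
\Prb\left(\err_Q(h)>\frac12-\gamma\right)\le\frac{12}{m\gamma^2}.
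\]
\end{lemma}

\begin{proof}
Let $S$ be the sample, and put
\[
\Gamma=\sum_xQ(x)f(x)\bar g(x),
\qquad
\zeta=\sum_{x\notin S}Q(x)f(x)\bigl(h(x)-\bar g(x)\bigr).
\]
Since $h=f$ on $S$ and $|\bar g|\le1$, we have $1-2\err_Q(h)\ge\Gamma+\zeta$. Moreover, $\E[\zeta\mid S]=0$. Below we repeatedly use the inequality $t(1-t)^m\le1/(em)$ for $t\in[0,1]$.

Let $\pi_j$ be the mass of cell $j$, let $Q_j$ be $Q$ conditioned on that cell, and let $m_j$ count the examples in it. Cells of mass zero are ignored. For $u$ in cell $j$, put $r(u)=\E_{x\sim Q_j}f(x)g_u(x)\in[-1,1]$. Averaging \eqref{eq:pair} over independent $u,x\sim Q_j$ gives $\E_{u\sim Q_j}r(u)=\theta$. Now
\[
\Gamma=\sum_{j:\,m_j>0}\frac{\pi_j}{m_j}\sum_{i:\,u_i\text{ in cell }j}r(u_i).
\]
Given the cells of the examples, $\Gamma$ has mean $\theta\sum_j\pi_j\1\{m_j>0\}$ and variance at most $\sum_{j:\,m_j>0}\pi_j^2/m_j$. As there are $m$ cells,
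\[
\E\Gamma=\theta\Bigl(1-\sum_j\pi_j(1-\pi_j)^m\Bigr)\ge\theta\left(1-\frac1e\right)\ge\frac{5\gamma}2 .
\]
This proves the first claim.

For the second, note that $\E[2/(m_j+1)]\le2/(m\pi_j)$, so the expected conditional variance of $\Gamma$ is at most $2/m$. The events $\{m_j=0\}$ are pairwise negatively correlated, so the conditional mean has variance at most $\sum_j\pi_j^2(1-\pi_j)^m\le1/(em)$. Finally, $\E\zeta^2\le\sum_xQ(x)^2(1-Q(x))^m\le1/(em)$. Hence $\Var(\Gamma+\zeta)\le3/m$, and Chebyshev's inequality gives $\Prb(\Gamma+\zeta<2\gamma)\le12/(m\gamma^2)$.
\end{proof}

The noise has to be bounded, and yet a shift by $s$ has to be as hard to detect as for Gaussian noise. Let $\xi$ have density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. Let $\nu_-$ and $\nu_+$ be the laws of $\xi-s$ and $(1-s)\xi$, respectively.

\begin{lemma}[Information in one entry]
\label{lem:chi}
The ratio $\ell=\mathrm d\nu_+/\mathrm d\nu_-$ exists, and $\int\ell\,\mathrm d\nu_+\le1+80s^2$.
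\end{lemma}

\begin{proof}
The density of $\nu_-$ is $\frac{15}{16}(1-s-t)^2(1+s+t)^2$ on $[-1-s,1-s]$. The density of $\nu_+$ is $\frac{15}{16}(1-s)^{-5}(1-s-t)^2(1-s+t)^2$ on the smaller interval $[-1+s,1-s]$. Dividing,
\[
\ell(\xi-s)=(1-s)^{-5}\left(1-\frac{2s}{1+\xi}\right)_+^2 .
\]
We have $0\le1-(1-v)_+^2\le2v$ for $v\ge0$, and $\E(1+\xi)^{-2}=\frac{15}{16}\int_{-1}^1(1-t)^2\,\mathrm dt=5/2$. Therefore
\[
\int\ell\,\mathrm d\nu_+-1=\Var\bigl(\ell(\xi-s)\bigr)
\le(1-s)^{-10}\,\E\left(\frac{4s}{1+\xi}\right)^2
=\frac{40s^2}{(1-s)^{10}}\le80s^2,
\]
where the last step uses $s\le1/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We choose the instance at random. Let $p=2\eps\le1/25$, let $K$ be the least multiple of $m$ that is at least $200n+400/\eps$, and let $M=10qmK$. By assumption, $\X$ contains $K$ disjoint sets of size $M$, which we call \emph{slots}. Each cell consists of $K/m$ slots, and any remaining points are added to the first cell.

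Independently for each slot $i$, choose a uniform point $x_i$ of the slot and an independent sign $y_i$ with $\Prb(y_i=1)=p$. Put $f(x_i)=y_i$, and put $f=-1$ at all other points. Let $P$ be uniform on $\{x_1,\ldots,x_K\}$. The entries of $A$ belonging to different unordered pairs of distinct points are independent copies of $\xi$. The training sample is obtained by drawing $n$ uniform slots, independently of everything else.

By Lemma~\ref{lem:weak}, $W$ has the required properties for every realization. It thus suffices to show that the booster fails with probability at least $1/2$ on the random instance. We replace the booster by a simulation that uses a restricted view of the instance. We then show that the simulation is usually exact and that its output is usually inaccurate.

\medskip\noindent\emph{The simulation.}
Let $U$ be the set of positive points in the training sample. Let the view $\V$ consist of
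\begin{itemize}
\item the labeled training sample and all the coins of the booster and of $W$,
\item the rows $Z_u$ for $u\in U$,
\item the entries $A(x,x')$ with $x,x'\notin U$.
\end{itemize}
By \eqref{eq:rows}, the row of a negative point $z$ is given by
\begin{equation}
\label{eq:negrow}
Z_z(x)=A(z,x)\quad\text{for }x\notin U,
\qquad\qquad
Z_z(u)=Z_u(z)+s\quad\text{for }u\in U .
\end{equation}
Run the booster, and answer its calls as if every point outside $U$ were negative, with its row given by \eqref{eq:negrow}. Let $R$ be the set of points used in these calls, so that $|R|\le qm$, and let $\widetilde f$ be the output. Both $R$ and $\widetilde f$ are functions of $\V$. If $R\setminus U$ contains no positive point, then by induction on the calls the simulated and the real runs coincide, and $\widetilde f=\widehat f$.

\medskip\noindent\emph{The posterior.}
Call a slot \emph{unseen} if it contains no training point. For $x$ in an unseen slot, let $U_x$ be the part of $U$ in the cell of $x$, and define
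\[
\omega_x=\frac p{1-p}\prod_{u\in U_x}\ell\bigl(Z_u(x)\bigr).
\]
Given the training sample, the pairs $(x_i,y_i)$ of the unseen slots are independent and have their prior law. Given also these pairs, the entries $Z_u(x)$ with $u\in U$ and $x\notin U$ are independent, with law $\nu_+$ if $f(x)=1$ and law $\nu_-$ otherwise. The rest of $\V$ is independent of these entries and of the pairs. Hence the likelihood of the pairs is proportional to
\[
\prod_{i\text{ unseen},\ y_i=1}\ \prod_{u\in U_{x_i}}\ell\bigl(Z_u(x_i)\bigr).
\]
Bayes' rule has two consequences. First, for $x$ in an unseen slot $i$,
\begin{equation}
\label{eq:postpoint}
\Prb\bigl(f(x)=1\mid\V\bigr)=\frac{\omega_x/M}{1+\sum_{x'\text{ in slot }i}\omega_{x'}/M}\le\frac{\omega_x}M .
\end{equation}
Second, given $\V$ and $x_1,\ldots,x_K$, the signs of the unseen slots are independent, with
\begin{equation}
\label{eq:postslot}
\Prb\bigl(y_i=1\mid\V,x_1,\ldots,x_K\bigr)=\frac{\omega_{x_i}}{1+\omega_{x_i}} .
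\end{equation}

Let $H$ be the set of unseen slots with $y_i=1$. We show that the odds $\omega_{x_i}$ tend to be small even on $H$. Fix a slot $i$, and let $n'\sim\operatorname{Bin}(n,1/m)$ count the training examples in its cell. Given the sampled slots, and if $i$ is unseen, $|U_{x_i}|$ is binomial with at most $n'$ trials and success probability $p$, and it is independent of $y_i$. Lemma~\ref{lem:chi} therefore gives
\[
\E\bigl[\omega_{x_i}\1\{i\in H\}\bigr]
\le\frac{p^2}{1-p}\,\E\bigl(1+80ps^2\bigr)^{n'}
\le\frac{p^2}{1-p}\exp\left(\frac{80ps^2n}m\right).
\]
By the assumption on $n$, and since $\log(1/p)\ge0.8\log(1/\eps)$ for $\eps\le1/50$,
\[
\frac{80ps^2n}m=163840\,\frac{\gamma^2\eps n}m\le0.17\log\frac1\eps\le\frac14\log\frac1p .
\]
As $p^{3/4}/(1-p)\le0.095$ for $p\le1/25$, we conclude that
\begin{equation}
\label{eq:odds}
\E\sum_{i\in H}\omega_{x_i}\le0.095\,Kp .
\end{equation}

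\medskip\noindent\emph{The simulation is usually exact.}
The positive points outside $U$ are the points $x_i$ with $i\in H$. By \eqref{eq:odds} and Markov's inequality, the probability that one of them has $\omega_{x_i}>K$ is at most $0.095p$. The set $R$ and the numbers $\omega_x$ are functions of $\V$. So by \eqref{eq:postpoint}, the probability that $R\setminus U$ contains a positive point with $\omega_x\le K$ is at most $qmK/M=1/10$. Hence
\begin{equation}
\label{eq:exact}
\Prb\bigl(\widetilde f\ne\widehat f\,\bigr)\le0.095p+\frac1{10}\le\frac18 .
\end{equation}

\medskip\noindent\emph{The simulated output is usually inaccurate.}
Condition on $\V$ and $x_1,\ldots,x_K$, which fixes $\widetilde f$, and consider the unseen slots with $\omega_{x_i}\le1$. By \eqref{eq:postslot}, the events $\{\widetilde f(x_i)\ne y_i\}$ for these slots are independent, and each is at least as likely as $\{y_i=1\}$. It follows that $K\err_P(\widetilde f)$ stochastically dominates
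\[
Y=\bigl|\{i\in H:\omega_{x_i}\le1\}\bigr| ,
\]
conditionally and hence also unconditionally. Write $Y=Y_0-Y_1$, where $Y_0\sim\operatorname{Bin}(K,p)$ counts all slots with $y_i=1$, and $Y_1$ counts those among them that are seen, or are unseen with $\omega_{x_i}>1$. By \eqref{eq:odds} and $K\ge200n$,
\[
\E Y_1\le np+0.095\,Kp\le\frac{Kp}{10},
\]
so $\Prb(Y_1\ge0.4Kp)\le1/4$. Since $Kp\ge800$, Chebyshev's inequality gives $\Prb(Y_0\le0.9Kp)\le1/8$. Thus $Y>Kp/2=K\eps$ with probability at least $5/8$. Together with \eqref{eq:exact}, this yields $\Prb(\err_P(\widehat f)>\eps)\ge1/2$.
\end{proof}

\section{Proof of Proposition \ref{prop:upper}}

We first boost on a fixed finitely supported distribution $Q$ whose points and labels are known, and we later take $Q$ to be the empirical distribution. The learner is fed from a stream of independent examples from $Q$. To \emph{run $W$ with weight} $w:\X\to[0,1]$ means to keep each example $x$ of the stream with probability $w(x)$ until $m$ examples are kept, and to call $W$ on them. This reads $m/\E_Qw$ examples on average, and the output $h$ satisfies
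\begin{equation}
\label{eq:weighted}
\E\,\E_Q\bigl[w\1\{h\ne f\}\bigr]\le\alpha\,\E_Qw .
\end{equation}
In what follows, $w(x)$ is always computed from the label of $x$ and the values of earlier outputs at $x$.

For weak learners, the next lemma is a form of the smooth boosting algorithm of \cite{BHK09}, with the weights of \cite{DW00}. The point to watch is how little the procedure uses its knowledge of $Q$.

\begin{lemma}[Boosting from a short stream]
\label{lem:stream}
Let $\eps\le\alpha$. There are integers $n_0\le CD\log(1/\eps)/\eps$ and $T\le CD\log(1/\eps)$, and a procedure with the following properties. It reads at most $n_0$ examples of the stream. Its output is a function of these examples, of independent coins, and of a string of $T$ decisions, each with five possible values, which may depend on $Q$. With probability at least $1/2$, its output has error at most $\eps$ under $Q$.
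\end{lemma}

\begin{proof}
\emph{The case $\alpha\ge1/16$.} Let $\phi(z)=e^{-z}$ for $z\ge0$ and $\phi(z)=1-z$ for $z<0$. Put $v(z)=-\phi'(z)=\min\{1,e^{-z}\}$. Since $e^zv(z)$ is nondecreasing, integration gives, for $|a|\le1$,
\begin{equation}
\label{eq:phi}
\phi(z+a)-\phi(z)\le v(z)(e^{-a}-1)\le v(z)(a^2-a).
\end{equation}
We maintain a score $F$ and an offset $b$, starting from $F=0$ and $b=\log(1/\eps)$. Define
\[
w=v(fF+b),\qquad \mu=\E_Qw,\qquad \Psi=\E_Q\phi(fF+b)+\eps b .
\]
If $\err_Q(\sign F)\le\eps$, we stop and output $\sign F$, with ties broken in a fixed way. Otherwise we perform one of two kinds of round, and record its progress $\Delta\in[0,1]$.
\begin{itemize}
\item If $\mu<\eps/4$, decrease $b$ by one and put $\Delta=1$.
\item If $\mu\ge\eps/4$, run $W$ with weight $w$ to get $h$, and let $r=\E_Q[wfh]/\mu$. If $|r|>\gamma$, add $\gamma\sign(r)h$ to $F$. Put $\Delta=\gamma(|r|-\gamma)_+$.
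\end{itemize}
The five decisions are to stop, to shift $b$, and to add, subtract, or discard $h$. By \eqref{eq:phi}, a round of the first kind changes $\Psi$ by at most $2\mu-\eps\le-\eps/2$, and a round of the second kind changes it by at most $-\mu\Delta$. So every round decreases $\Psi$ by at least $\eps\Delta/4$. Since $\E|r|\ge2\gamma$ given the past, the conditional mean of $\Delta$ is at least $\gamma^2$.

Initially $\Psi=\eps+\eps\log(1/\eps)$. At the start of any round we have $Q(fF\le0)>\eps$, and hence $\Psi\ge\eps(\phi(b)+b)\ge\eps$. The total progress of all rounds is therefore at most $4\log(1/\eps)+1$, and the expected number of rounds is at most
\[
\tau=\frac{4\log(1/\eps)+1}{\gamma^2}.
\]
The expected number of examples read is at most $4m\tau/\eps$. We abort, with a constant output, if either count would exceed four times its bound. By Markov's inequality this has probability at most $1/2$. The bounds on $n_0$ and $T$ follow from \eqref{eq:D}.

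\medskip\noindent\emph{The case $\alpha<1/16$.} Here no decisions are needed. Put
\[
\beta=\frac1{4\alpha}>4,\qquad
\rho=\frac\eps{256\alpha},\qquad
k=8\left\lceil1+\frac{\log(1/\rho)}{\log\beta}\right\rceil\le\frac{16\log(64/\eps)}{\log\beta}.
\]
Start from $w_1\equiv\rho$. In round $t=1,\ldots,k$, run $W$ with weight $(w_t+\rho)/2$ to get $h_t$. Set $w_{t+1}=w_t/2$ where $h_t=f$, and $w_{t+1}=\min\{1,\beta w_t\}$ elsewhere. Output the majority vote of $h_1,\ldots,h_k$.

Let $\mu_t=\E_Qw_t$ and $\lambda_t=\E_Q[w_t\1\{h_t\ne f\}]$. We have $\mu_{t+1}\le\mu_t/2+\beta\lambda_t$, and \eqref{eq:weighted} gives $\E\lambda_t\le\alpha(\E\mu_t+\rho)$. By induction, $\E\mu_t\le\rho$ and $\E\lambda_t\le2\alpha\rho$ for every $t$.

Fix a point $x$ at which at least $k/2$ of the $h_t$ are wrong. Call a mistake in round $t$ \emph{cheap} if $w_t(x)\le1/4$. Let $k_0$ and $k_1$ count the correct rounds before and after the weight of $x$ first reaches $1$, with $k_1=0$ if it never does. Until that moment, every mistake except possibly the last multiplies the weight by $\beta$. So there are at most $1+\log(1/\rho)/\log\beta+k_0/2$ such mistakes. After that moment, every cheap mistake multiplies the weight by at least $4$, so there are at most $k_1/2$ of them. Since $k_0+k_1\le k/2$, at most $k/8+k/4$ mistakes are cheap. At least $k/8$ are not, and therefore
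\[
\sum_{t=1}^kw_t(x)\1\{h_t(x)\ne f(x)\}\ge\frac k{32}.
\]
The expected error of the vote is thus at most $(32/k)\sum_t\E\lambda_t\le64\alpha\rho=\eps/4$. The expected number of examples read is at most $2mk/\rho$, which is at most $CD\log(1/\eps)/\eps$ by \eqref{eq:D}. We abort if it would exceed four times this bound, and apply Markov's inequality twice.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $n_0$ and $T$ be given by Lemma~\ref{lem:stream} for accuracy $\eps/4$, and let $n\ge2n_0$. Take $Q$ to be the empirical distribution of the sample, and generate the stream by drawing independent uniform indices from $\{1,\ldots,n\}$. Make $J=\lceil\log_2(2/\delta)\rceil$ independent attempts and return the first output with empirical error at most $\eps/4$. With probability at least $1-\delta/2$, there is one.

Fix an attempt and a string of decisions. Condition on the coins of this attempt, on its $n_0$ indices, and on the examples at those indices. The classifier that the procedure would output with this string is now fixed, while at least $n/2$ examples remain independent with law $P$. If the classifier has $P$-error above $\eps$, then by the Chernoff bound it makes at most $\eps n/4$ mistakes on them with probability at most $e^{-\eps n/16}$. A union bound over attempts and strings gives
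\[
\Prb\bigl(\err_P(\widehat f)>\eps\bigr)\le\frac\delta2+J\,5^Te^{-\eps n/16}.
\]
This is at most $\delta$ once $n\ge2n_0+C(T+\log(1/\delta))/\eps$.
\end{proof}

{\footnotesize
\begin{thebibliography}{AHHM21}

\bibitem[ACSZ23]{ACSZ23}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy.
Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.

\bibitem[AHHM21]{AHHM21}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem[AHLZ24]{AHLZ24}
I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy.
Majority-of-three: The simplest optimal learner? In \emph{COLT}, 2024.

\bibitem[BEHW89]{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4), 1989.

\bibitem[BHK09]{BHK09}
B.~Barak, M.~Hardt, and S.~Kale.
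The uniform hardcore lemma via approximate Bregman projections. In \emph{SODA}, 2009.

\bibitem[BHKT24]{BHKT24}
G.~Blanc, A.~Hayderi, C.~Koch, and L.-Y. Tan.
The sample complexity of smooth boosting and the tightness of the hardcore theorem. In \emph{FOCS}, 2024.

\bibitem[DW00]{DW00}
C.~Domingo and O.~Watanabe.
MadaBoost: A modification of AdaBoost. In \emph{COLT}, 2000.

\bibitem[EHKV89]{EHKV89}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant.
A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82(3), 1989.

\bibitem[Erd63]{Erd63}
P.~Erd\H{o}s.
On a problem in graph theory. \emph{The Mathematical Gazette}, 47, 1963.

\bibitem[Fre95]{Fre95}
Y.~Freund.
Boosting a weak learning algorithm by majority. \emph{Information and Computation}, 121(2), 1995.

\bibitem[FS97]{FS97}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1), 1997.

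\bibitem[Han16]{Han16}
S.~Hanneke.
The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research}, 17(38), 2016.

\bibitem[HLM24]{HLM24}
M.~M. H{\o}gsgaard, K.~G. Larsen, and M.~E. Mathiasen.
The many faces of optimal weak-to-strong learning. In \emph{NeurIPS}, 2024.

\bibitem[HLR23]{HLR23}
M.~M. H{\o}gsgaard, K.~G. Larsen, and M.~Ritzert.
AdaBoost is not an optimal weak to strong learner. In \emph{ICML}, 2023.

\bibitem[HS26]{HS26}
S.~Hanneke and A.~Shaeiri.
Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem[Lar23]{Lar23}
K.~G. Larsen.
Bagging is an optimal PAC learner. In \emph{COLT}, 2023.

\bibitem[LR22]{LR22}
K.~G. Larsen and M.~Ritzert.
Optimal weak to strong learning. In \emph{NeurIPS}, 2022.

\bibitem[RZ26]{RZ26}
D.~Rawal and N.~Zhivotovskiy.
Majority-of-three is optimal. arXiv:2606.13614, 2026.

\bibitem[Sch90]{Sch90}
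R.~E. Schapire.
The strength of weak learnability. \emph{Machine Learning}, 5(2), 1990.

\bibitem[Sim15]{Sim15}
H.~U. Simon.
An almost optimal PAC algorithm. In \emph{COLT}, 2015.

\end{thebibliography}
}

\appendix

\section{Calling the learner at prediction time}
\label{app:test}

We show that the lower bound fails if the final classifier may call $W$. The argument combines the standard bound on the VC dimension of a weakly learnable class with the following result of \cite{ACSZ23} on partial concept classes \cite{AHHM21}. For a class of partial functions of VC dimension at most $d$ that contains the target, a majority vote of one-inclusion predictors has error at most $C(d+\log(2/\delta))/n$ with probability at least $1-\delta$. Its prediction at $x$ depends on the class only through the labelings that the class realizes on subsets of the training points together with $x$.

\begin{proposition}
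Let $\X$ be finite, let $W$ be an $(m,1/2-\gamma)$-learner for $f$, and let $\delta\le1/2$. If calls to $W$ are allowed after the test point is revealed, then $n=O((m/\gamma+\log(1/\delta))/\eps)$ examples suffice for error $\eps$ with probability $1-\delta$. Each prediction uses at most $J(2n+2)^m$ calls, where $J=O((m\log(2|\X|)+\log(1/\delta))/\gamma^2)$.
\end{proposition}

\begin{proof}
For each labeled $m$-tuple $S$, let $\widehat g_S$ be the average of $J$ outputs of $W$ on $S$. It is computed when first needed and then stored. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all the values $\widehat g_S(x)$ are within $\gamma$ of their means.

Let $d=\lfloor m/\gamma\rfloor+1$. Say that a labeling $y$ of a set of $d$ points \emph{passes} if
\[
\E\bigl[y(x)\,\widehat g_{((u_1,y(u_1)),\ldots,(u_m,y(u_m)))}(x)\bigr]\ge\gamma ,
\]
where $u_1,\ldots,u_m,x$ are independent and uniform on the set. On the event above, every restriction of $f$ to $d$ points passes. On the other hand, the average of the left-hand side over all $2^d$ labelings is at most $\Prb(x\in\{u_1,\ldots,u_m\})\le m/d<\gamma$. So every set of $d$ points has a labeling that does not pass.

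Consider the class of partial functions all of whose restrictions to $d$ points of their domain pass. It has VC dimension less than $d$, and on the event above it contains $f$. The labelings that it realizes on subsets of $n+1$ given points are determined by the functions $\widehat g_S$ for the at most $(2n+2)^m$ labeled tuples from those points. The quoted result, with failure probability $\delta/2$, completes the proof.
\end{proof}

\end{document}
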